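# The Exact Rate of Distributionally Robust Nearest-Neighbor Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the rate of convergence of the predictor of Chen and Paschalidis, which runs *K-Nearest Neighbors (K-NN)* regression in a metric weighted by the coefficients of *Distributionally Robust Linear Regression (DRLR)*. Their error bound does not vanish with the sample size $N$, and it grows at least quadratically in the dimension $p$. We let the outcome depend on $s\ge 2$ unknown features that the linear fit detects, and allow $p\le N^{2-\gamma}$ for any fixed $\gamma>0$. For Wasserstein radii above an explicit level, the worst-case squared error with the best number of neighbors is of exact order

$$N^{-\frac{2}{s+2}}+\frac{\sqrt p/N}{\sqrt{\log\big(e+\sqrt p\,N^{-s/(s+2)}\big)}}.$$

The predictor therefore matches an oracle that knows the relevant features if and only if $p=O(N^{2s/(s+2)})$. For $s\ge3$, this range extends far beyond $p=N$. The algorithm is unchanged: there is no variable selection and no sample splitting. The noise needs no moment beyond the second. Vanishing regret bounds for the associated randomized policy follow.

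## 1 Introduction

Consider choosing one of $M$ actions for an individual with features $\mathbf x\in\mathbb R^p$, using only records of other individuals. A natural approach predicts the outcome of each action from similar individuals who took it. Similarity has to be learned, since most recorded features may be unrelated to the outcome. Bertsimas et al. [1] learned it by least squares. Chen and Paschalidis [4] used DRLR [3] instead, and proved a bound on the *Mean Squared Error (MSE)* at a fixed query.

That bound, Theorem 2.1 of [4], does not show that the learned metric helps. Its bias term is at least $p\bar w^2$, where $\bar w^2$ must exceed the total variance of the features. It is thus at least of order $p^2$ for every $N$. It also requires all fitted coefficients to stay away from zero, which excludes the downweighting of irrelevant features. Finally, its bias-variance identity treats the neighbors as independent of the noise, although the metric is fitted to the same responses.

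Several works obtain rates for related methods. Gradient weights are studied in [11], and the rodeo [12] adapts to sparsity when $p=O(\log N/\log\log N)$. Reweighted kernel machines [16] learn sparse functions in high dimensions, drawing a fresh sample after each reweighting. The closest rate for K-NN that we know is due to Klock, Lanteri and Vigogna [10]. In the more general multi-index model, they project onto an estimated $s$-dimensional subspace, and their bounds give an integrated error of order $N^{-2/(s+2)}+p/N$. This yields the oracle rate for $p=O(N^{s/(s+2)})$.

Our result goes beyond these in that: (i) the price of the dimension is at most $\sqrt p/N$, which squares the range of $p$ just described; (ii) a matching lower bound holds, including the logarithm; and (iii) the metric and the prediction use the same sample. The gain has a simple source. The irrelevant features receive total squared weight of order $p/N$, which may be huge. However, they add nearly the same amount to every distance, an effect familiar from [9]. Only the fluctuation, of order $\sqrt p/N$, affects the ranking. The main work is to prove this for a metric that depends on the points being ranked through a nonsmooth optimization problem.

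Sec. 2 presents the model and the error bounds, Sec. 3 treats the prescriptive policy, and Sec. 4 concludes. Proofs are in the supplementary.

## 2 The Risk of DRLR Informed K-Nearest Neighbors

We fix one action and omit its index. Write $\mathbf x=(\mathbf u,\mathbf z)$, where $\mathbf u=(u_1,\dots,u_s)$ and $\mathbf z=(z_{s+1},\dots,z_p)$. This split is unknown to the algorithm, and $p=s$ is allowed. We observe $N$ i.i.d. samples from

$$y=f(\mathbf u)+\epsilon ,$$

where $f$ includes both the linear trend and the nonlinear part in [4]. For a Wasserstein radius $r$, the DRLR estimator is

$$\hat{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta}\ \frac1N\sum_{i=1}^N|y_i-\mathbf x_i'\boldsymbol\beta|+r\sqrt{1+\|\boldsymbol\beta\|^2}.\tag{1}$$

Given a query $\mathbf x^0=(\mathbf u^0,\mathbf z^0)\in[-1,1]^p$, let $I$ index the $K$ smallest values of $\sum_j\hat\beta_j^2(x_{ij}-x_j^0)^2$. Ties are broken by independent uniform marks attached to the samples. The prediction and its risk are

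$$\hat y(\mathbf x^0)=\frac1K\sum_{i\in I}y_i,\qquad \mathcal R_K=\mathbb E\big(\hat y(\mathbf x^0)-f(\mathbf u^0)\big)^2 .$$

The MSE for a new outcome is $\mathcal R_K+\eta^2$, where $\eta^2=\operatorname{var}(\epsilon)$. Fix $s\ge2$, $\Lambda\ge1$ and $\gamma\in(0,1]$. All constants below, including those implied by $\asymp$, depend only on these three numbers.

**Assumption A** *The vector $\mathbf u$ takes values in $[-1,1]^s$, where its density lies in $[1/\Lambda,\Lambda]$. The $z_j$ are independent, centered, take values in $[-1,1]$, and satisfy $\operatorname{var}((z_j-z_j^0)^2)\ge1/\Lambda$. The variables $\mathbf u,\mathbf z,\epsilon$ are independent.*

**Assumption B** *The function $f$ is $\Lambda$-Lipschitz and $|f|\le\Lambda$. The noise is centered, $\eta^2\le\Lambda$, and its density is at most $\Lambda$.*

**Assumption C** *We have $p\le N^{2-\gamma}$ and $r\ge(1+p/N)/\Lambda$. If $s\le4$ and $p>N^{2/3}$, then also $r\ge\sqrt p/\Lambda$.*

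**Assumption D** *With probability at least $1-\Lambda N^{-10}$, $\min_{j\le s}r|\hat\beta_j|\ge1/\Lambda$.*

Assumption D is the dense-estimator condition of [4], rescaled by $r$ and imposed only on the relevant features. It follows from a condition on the population.

**Proposition 2.1** *Suppose Assumptions A, B, C hold and*

$$|\mathbb E[u_j\operatorname{sign}(y)]|\ge2/\Lambda,\qquad j\le s.\tag{2}$$

*There are constants $C_0,N_0$ such that Assumption D holds whenever $r\ge C_0(1+p/N)$ and $N\ge N_0$.*

To state the main result, define

$$a=\Big(\frac KN\Big)^{2/s},\quad a_*=N^{-\frac2{s+2}},\quad \sigma=\frac{\sqrt p}{N},\quad h=a+\frac{\sigma}{\sqrt{\log(e+\sigma/a)}} .$$

**Theorem 2.2** *Under Assumptions A, B, C, D, there are positive constants $c,C,N_0$ with the following property. If $N\ge N_0$, $1\le K\le N/2$ and $\max(a,\sigma)\ge a_*$, then*

$$\mathcal R_K\le C\,(1/K+h).$$

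*If in addition $f(\mathbf u)-f(\mathbf u^0)\ge\|\mathbf u-\mathbf u^0\|/\Lambda$ for all $\mathbf u\in[-1,1]^s$, then*

$$\mathcal R_K\ge c\,(1/K+h).$$

**Corollary 2.3** *Let $\psi=a_*+\sigma/\sqrt{\log(e+\sigma/a_*)}$ and $N\ge N_0$. Under Assumptions A, B, C, D, the choice $K=\lceil N^{2/(s+2)}\rceil$ gives $\mathcal R_K\le C\psi$.*

*Moreover, let $\Lambda$ be large enough in terms of $s$, and let $(p,r)$ satisfy Assumption C and $r\ge C_0(1+p/N)$. Taking the supremum over all distributions and queries that satisfy Assumptions A, B and (2), we have*

$$\min_{1\le K\le N/2}\ \sup\ \mathcal R_K\asymp\psi .$$

*In particular, the oracle rate $N^{-2/(s+2)}$ is attained if and only if $p=O(N^{2s/(s+2)})$.*

**Remark 2.1** The rate $N^{-2/(s+2)}$ is minimax even when the relevant features are known [13]. For $s=6$, the predictor attains it with $p=N^{3/2}$ features. Its risk tends to zero throughout the range $p\le N^{2-\gamma}$, and the best order of $K$ can be chosen without knowing $p$.

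**Remark 2.2** For fixed $p$, Assumption C admits every fixed positive radius. For $p\ge C\log N$, it admits every radius whose Wasserstein ball contains the true distribution, after enlarging $\Lambda$. Indeed, by Hoeffding's inequality and a union bound, a fresh feature vector is at distance at least $c\sqrt p$ from all the samples with probability at least $1/2$. Such a radius is therefore at least $c\sqrt p/2$, which also exceeds $C_0(1+p/N)$ for large $N$.

**Remark 2.3** Unlike [4], we assume densities for $\mathbf u$ and $\epsilon$ and a lower bound on $r$. In return, the response may be heavy-tailed, the relevant features may be dependent, and no restricted eigenvalue condition is needed. The second term of $\psi$ is a property of this predictor. Methods that explicitly screen out features, in the manner of [7], can avoid it under (2).

## 3 Prescriptive Policy Guarantees

The policy of [4] chooses action $m$ with probability $\alpha_m=e^{-\xi\hat y_m}/\sum_k e^{-\xi\hat y_k}$, where $\xi>0$ and all predictions are taken at $\mathbf x^0$. Let $f_m$ be the true mean outcome of action $m$ at $\mathbf x^0$, and let $\delta_m=f_m-\min_kf_k$.

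**Theorem 3.1** *Suppose every action satisfies the hypotheses of the first part of Corollary 2.3, with $K$ chosen as there. Let $\bar\psi$ be the largest of the corresponding values of $\psi$. Then*

$$\mathbb E\sum_m\alpha_m\delta_m\le\min\Big\{C\sqrt{M\bar\psi}+\frac{\log M}{\xi},\ \sum_{m:\,\delta_m>0}\Big(\frac{C\bar\psi}{\delta_m}+\delta_me^{-\xi\delta_m/2}\Big)\Big\}.$$

The reduction from regret to prediction error is standard, and the new input is Corollary 2.3. For fixed $M$, the regret vanishes as the sample sizes and $\xi$ grow. The bound in Theorem 3.1 of [4] instead contains a term that increases linearly in $\xi$.

## 4 Conclusions

We found the exact order of the risk of DRLR informed K-NN, and the exact range of dimensions in which it performs as if the relevant features were known. The case $s=1$, radii smaller than those in Assumption C, and dimensions $p\ge N^{2-o(1)}$ are not covered.

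# Supplementary

## A Key Concepts

### A.1 Conventions

Throughout, $N$ is large and $\ell=\log N$. The symbol $\tilde O(t)$ denotes a quantity bounded in absolute value by $C\ell^Ct$. "With high probability" (w.h.p.) means outside an event of probability $O(N^{-10})$. Apart from the single event in Assumption D, the concentration bounds we use fail with probability smaller than any power of $N$. We may therefore take polynomially many of them together.

Let $\mathbf X=[\mathbf U\ \mathbf Z]$ be the design matrix, with one row per sample. Put $q=p-s$ and $\nu=\sum_{j>s}\operatorname{var}(z_j)$. Assumption A gives $\nu\asymp q$, since $t\mapsto(t-z_j^0)^2$ is $4$-Lipschitz on $[-1,1]$. We use three scales:

$$\theta=N^{-\gamma/20}h^{3/2},\qquad\omega=N^{-\gamma/30}h^{1/2},\qquad\Gamma=(a+\sigma)\ell^4 .$$

### A.2 Probabilistic Tools

**(F1)** By Hoeffding's inequality, a sum of independent centered variables bounded by numbers $b_j$ exceeds $\ell(\sum_j b_j^2)^{1/2}$ in absolute value with probability at most $2e^{-\ell^2/2}$. Applied to each row, this gives $\|\mathbf G\boldsymbol\chi\|\le C\ell\|\mathbf G\|_F$ w.h.p., for a fixed matrix $\mathbf G$ with at most $N^2$ rows and a vector $\boldsymbol\chi$ with independent, centered, bounded coordinates.

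**(F2)** Let $E\subset\mathbb R^N$ be a subspace independent of $\mathbf Z$, and let $t\ge\dim E$. With probability at least $1-2e^{-t}$,

$$\sup_{\mathbf g\in E,\,\|\mathbf g\|=1}\big|\|\mathbf Z'\mathbf g\|^2-\nu\big|\le C(\sqrt{qt}+t).$$

This is Bernstein's inequality over the $q$ columns combined with a $1/4$-net, as in [15, Thm. 4.6.1]. In particular, $\|\mathbf X\|^2\le C(N+p)$ w.h.p.

**(F3)** We use the following consequence of Feller's theorem [8]. There is an absolute constant $c_1>0$ with this property. If a sum $S$ of independent centered variables has variance one, and each summand is bounded by $b$, then $\mathbb P(S\le x)\asymp\Phi(x)$ whenever $b(1+|x|)^3\le c_1$. Here $\Phi$ is the standard normal distribution function.

We also use that $(\log\Phi)'(x)\le1+|x|$ for all $x$, and $(\log\Phi)'(x)\ge c(1+|x|)$ for $x\le0$.

## B Omitted Theorems and Proofs

Deleting a row or a column of a regularized regression is a technique from [2, 6]. The covariance identity in Sec. B.5 is of the kind used for deleted estimates in [5].

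### B.1 Stability of the DRLR Solution

A *variant* of the sample is obtained by choosing at most five rows, deleting some of them, and giving the others arbitrary responses. The factor $1/N$ in (1) is kept. The objective is strictly convex, and its minimizer satisfies

$$\mathbf v:=\frac{r\boldsymbol\beta}{\sqrt{1+\|\boldsymbol\beta\|^2}}=\frac1N\mathbf X'\mathbf g,\qquad g_i\in\partial|\cdot|(y_i-\mathbf x_i'\boldsymbol\beta),\tag{3}$$

with $g_i=0$ on deleted rows. We take $\mathbf g$ of minimal norm. Note that $|v_j|\le1$, and that $\boldsymbol\beta=\lambda\mathbf v$ with $\lambda=(r^2-\|\mathbf v\|^2)^{-1/2}$. Hence $\mathbf v$ and $\boldsymbol\beta$ select the same neighbors. Write $\hat{\mathbf v}$ for the original sample and $\mathbf v^A$ for the sample with the rows in $A$ deleted.

Let $\varphi$ be the fraction of responses with $|y_i|>T$. Comparing the objective at $\boldsymbol\beta$ and at $\mathbf 0$ gives

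$$r(\|\boldsymbol\beta\|-1)\le\frac1N\sum_i\min(|y_i|,|\mathbf x_i'\boldsymbol\beta|)\le T+\sqrt{\varphi/N}\,\|\mathbf X\|\,\|\boldsymbol\beta\|.$$

We have $\|\mathbf X\|\le Cr\sqrt N$ w.h.p. For a large constant $T$, the inequalities of Chebyshev and Hoeffding then make the last term at most $r\|\boldsymbol\beta\|/2$. So w.h.p., for all variants, even with one coefficient constrained to be zero,

$$\|\boldsymbol\beta\|\le C,\qquad1/r\le\lambda\le C/r.\tag{4}$$

**Lemma B.1.** *Let $\boldsymbol\beta,\tilde{\boldsymbol\beta}$ satisfy (4). Suppose $\mathbf v-\tilde{\mathbf v}=\mathbf b+\boldsymbol\Delta$, where $\boldsymbol\Delta'(\boldsymbol\beta-\tilde{\boldsymbol\beta})\le0$ and $\mathbf P\boldsymbol\Delta=\boldsymbol\Delta$ for an orthogonal projection $\mathbf P$. Then*

$$\|\boldsymbol\Delta\|\le\|\mathbf P\mathbf b\|+C|(\mathbf v+\tilde{\mathbf v})'\mathbf b|/r\le C\|\mathbf b\|.$$

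*Proof.* Let $\bar{\mathbf v}=(\mathbf v+\tilde{\mathbf v})/2$, $\bar\lambda=(\lambda+\tilde\lambda)/2$, and $\kappa=(\lambda\tilde\lambda/\bar\lambda)^2\le C/r^2$. The identity $\tilde\lambda^{-2}-\lambda^{-2}=2\bar{\mathbf v}'(\mathbf v-\tilde{\mathbf v})$ yields

$$\boldsymbol\beta-\tilde{\boldsymbol\beta}=\bar\lambda(\mathbf I+\kappa\bar{\mathbf v}\bar{\mathbf v}')(\mathbf v-\tilde{\mathbf v}).$$

Therefore

$$\|\boldsymbol\Delta\|^2+\kappa(\bar{\mathbf v}'\boldsymbol\Delta)^2\le-\boldsymbol\Delta'\mathbf P\mathbf b-\kappa(\bar{\mathbf v}'\boldsymbol\Delta)(\bar{\mathbf v}'\mathbf b).$$

By Cauchy-Schwarz, $\|\boldsymbol\Delta\|^2\le\|\mathbf P\mathbf b\|^2+\kappa(\bar{\mathbf v}'\mathbf b)^2$. The last claim uses $\|\bar{\mathbf v}\|\le r$. $\square$

If a variant alters only rows in $A$, the lemma applies to $\tilde{\mathbf v}=\mathbf v^A$ with

$$\mathbf b=\frac1N\sum_{k\in A}g_k\mathbf x_k,\qquad\boldsymbol\Delta=\frac1N\sum_{k\notin A}(g_k-\tilde g_k)\mathbf x_k .\tag{5}$$

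The sign condition is the monotonicity of $\partial|\cdot|$.

**Lemma B.2.** *W.h.p., the following hold for all variants $\mathbf v$ and all $|A|\le5$.*

*(a) $\|\mathbf v-\hat{\mathbf v}\|\le C\sigma$, and $|v_j|\ge c$ for $j\le s$.*

*(b) $\max_{j>s}|v_j^A|\le C\ell/\sqrt N$.*

*(c) $\mathbf x_i'\mathbf v=\tilde O(1+p/N)$ for all $i$.*

*(d) $g_i=\operatorname{sign}(y_i)$ on all unaltered rows outside a set $\mathcal B=\{i:|y_i|\le T_N\}$, where $T_N$ is deterministic and $|\mathcal B|=\tilde O(1+(N+p)/r)$.*

*Furthermore, $\mathbb E\sum_{j>s}(v_j^A)^4\le C\sigma^2$.*

*Proof.* In (5), $\|\mathbf b\|\le5\sigma$. Comparing both $\mathbf v$ and $\hat{\mathbf v}$ with $\mathbf v^A$ gives the first part of (a). The second follows from Assumption D, (4), and $\sigma\le N^{-\gamma/2}$.

For (b), delete $A$ and impose $\beta_j=0$. The resulting $\tilde{\mathbf g}$ is independent of column $j$, so $b_j=(\mathbf X'\tilde{\mathbf g})_j/N$ is sub-Gaussian with variance proxy $1/N$. We have

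$$\mathbf v^A-\tilde{\mathbf v}=b_j\mathbf e_j+\mathbf X'(\mathbf g-\tilde{\mathbf g})/N,$$

and Lemma B.1 gives $|v_j^A|\le C|b_j|$. This proves (b). It also proves the moment bound, using $|v_j^A|\le1$ on the exceptional event.

By (a), $\mathbf x_i'\mathbf v=\mathbf x_i'\mathbf v^{\{i\}}+O(\sigma\sqrt p)$. Since $\mathbf v^{\{i\}}$ is independent of $\mathbf x_i$, (b) and (F1) give (c).

By (c) and (4), all $|\mathbf x_i'\boldsymbol\beta|$ are at most a deterministic $T_N=\tilde O((1+p/N)/r)$. The density of $y$ is at most $\Lambda$, so Chernoff's bound gives (d). $\square$

### B.2 Stability of the Ranking

Put $\zeta_{ij}=(z_{ij}-z_j^0)^2-\mathbb E(z_j-z_j^0)^2$, and define

$$Q_i(\mathbf v)=\sum_{j\le s}v_j^2(u_{ij}-u_j^0)^2,\qquad J_i(\mathbf v)=\sum_{j>s}v_j^2\zeta_{ij},\qquad D_i=Q_i+J_i .$$

The centering does not depend on $i$. Ranking the samples by $D_i$ is therefore the same as ranking them by weighted distance.

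**Lemma B.3.** *Fix $|A|\le4$ and let $\mathbf w=\mathbf v^A$. W.h.p., $|J_i(\mathbf w)|\le C\sigma\ell^3+\theta$ for all $i$. Also w.h.p., for every $\mathbf v$ obtained by assigning arbitrary responses to the rows in $A$, and for all $i,k$,*

$$D_i(\mathbf w)\le\Gamma\ \text{ and }\ D_k(\mathbf w)>D_i(\mathbf w)+\theta\quad\Longrightarrow\quad D_k(\mathbf v)>D_i(\mathbf v).\tag{6}$$

*Proof.* Let $\iota=N^{-1/2}$ if $s\ge5$, and $\iota=N^{-5/6}$ otherwise. Set

$$\theta_0=\iota+\sigma^2+(a+\sigma)/\sqrt N.$$

We have $h\ge c(a_*+a+\sigma)/\ell$. In addition, $\iota\le N^{-1/14}a_*^{3/2}$, $\sigma^2\le N^{-\gamma/4}\sigma^{3/2}$, and $a_*\ge N^{-1/2}$. Hence any $\tilde O(\theta_0)$ quantity is $o(\theta)$.

Fix $i$, and put $A'=A\cup\{i\}$ and $\tilde{\mathbf v}=\mathbf v^{A'}$. Let $\mathbf v$ be $\mathbf w$ or any of the vectors in the statement. Decompose $\mathbf v-\tilde{\mathbf v}$ as in (5), with $A'$ in place of $A$. Let $\boldsymbol\phi$ have coordinates $0$ for $j\le s$ and $\tilde v_j\zeta_{ij}$ for $j>s$. Then

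$$J_i(\mathbf v)-J_i(\tilde{\mathbf v})=2\boldsymbol\phi'\boldsymbol\Delta+2\boldsymbol\phi'\mathbf b+O(\sigma^2).\tag{7}$$

*Step 1: the term $\boldsymbol\phi'\boldsymbol\Delta$.* Let $\mathbf P$ project onto the span of $\{\mathbf x_k:k\in\mathcal B\setminus A'\}$. This span contains $\boldsymbol\Delta$ by Lemma B.2(d), and its dimension is less than $d=1+\min(p,|\mathcal B|)$. Both $\mathbf P$ and $\tilde{\mathbf v}$ are independent of the rows in $A'$. So (F1) and Lemma B.2(b) give

$$\|\mathbf P\mathbf x_k\|=\tilde O(\sqrt d)\quad(k\in A'),\qquad\|\mathbf P\boldsymbol\phi\|=\tilde O(\sqrt{d/N}).$$

Lemmas B.1 and B.2(c) now give $\|\boldsymbol\Delta\|=\tilde O(\sqrt d/N)$, and hence $\boldsymbol\phi'\boldsymbol\Delta=\tilde O(dN^{-3/2})$. We always have $d\le N+1$. For $s\le4$, Assumption C gives $d=\tilde O(N^{2/3}+\sqrt p)$. In both cases $\boldsymbol\phi'\boldsymbol\Delta=\tilde O(\theta_0)$.

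*Step 2: the term $\boldsymbol\phi'\mathbf b$.* Let $\mu_j=\mathbb E[\zeta_{ij}z_{ij}]$ for $j>s$, and put

$$Y=\sum_{j>s}\mu_j\tilde v_j=\frac1N\sum_{k\notin A'}\tilde g_k\,\boldsymbol\mu'\mathbf z_k .$$

For $k\in A'$, (F1) gives $\boldsymbol\phi'\mathbf x_k=Y\mathbf 1\{k=i\}+\tilde O(\sqrt{p/N})$. It remains to prove $Y/N=\tilde O(\theta_0)$. There are three cases.

(i) Suppose $p\le N^{2/3}$, or $s\ge5$ and $q\le N$. The bound $Y=\tilde O(q/\sqrt N)$ from Lemma B.2(b) suffices.

(ii) Suppose $s\le4$ and $p>N^{2/3}$, so that $r\ge\sqrt p/\Lambda$. Replace $\tilde g_k$ by $\operatorname{sign}(y_k)$, which changes only the terms in $\mathcal B$. Applying (F1) conditionally on the responses,

$$Y=\tilde O\big(\sqrt{p/N}+|\mathcal B|\sqrt p/N\big)=\tilde O(1+p/N).$$

Thus $Y/N=\tilde O(1/N+\sigma^2)$.

(iii) Suppose $s\ge5$ and $q>N$. Restrict all matrices and vectors to the rows outside $A'$. By (3), $\tilde{\mathbf g}$ maximizes $\mathbf g'\mathbf y-\frac{\tilde\lambda}{2N}\mathbf g'\mathbf X\mathbf X'\mathbf g$ over $\|\mathbf g\|_\infty\le1$. By (4), a deterministic grid of $O(N)$ points contains some $\lambda^\circ$ with $|\tilde\lambda/\lambda^\circ-1|\le1/N$. By (F2),

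$$(\tilde\lambda/\lambda^\circ)\mathbf X\mathbf X'=\mathbf U\mathbf U'+\nu\mathbf I+\mathbf E,\qquad\|\mathbf E\|\le C\sqrt{pN}.$$

Let $\mathbf g^\circ$ maximize $\mathbf g'\mathbf y-\frac{\lambda^\circ}{2N}\mathbf g'(\mathbf U\mathbf U'+\nu\mathbf I)\mathbf g$ over the same cube. Adding the two first-order optimality inequalities gives

$$\nu\|\mathbf g^\circ-\tilde{\mathbf g}\|^2\le(\mathbf g^\circ-\tilde{\mathbf g})'\mathbf E\tilde{\mathbf g},$$

so $\|\mathbf g^\circ-\tilde{\mathbf g}\|\le CN/\sqrt p$. For each fixed grid point, $\mathbf g^\circ$ is independent of $\mathbf Z$. By (F1) and a union bound, both $(\mathbf Z\boldsymbol\mu)'\mathbf g^\circ$ and $\|\mathbf Z\boldsymbol\mu\|$ are $\tilde O(\sqrt{Np})$. Therefore $Y=\tilde O(\sqrt{p/N}+\sqrt N)=\tilde O(\sqrt N)$, as required.

*Step 3: conclusion.* The difference (7) is $\tilde O(\theta_0)$. Since $|J_i(\tilde{\mathbf v})|\le C\sigma\ell^3$ by (F1), the first claim follows. We also obtain $J_i(\mathbf v)-J_i(\mathbf w)=o(\theta)$.

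For $j\le s$, we have $|v_j-\tilde v_j|\le5/N+\|\boldsymbol\Delta\|=\tilde O(N^{-1/2})$. By Lemma B.2(a), for some $\kappa_N=\tilde O(N^{-1/2})$,

$$|Q_i(\mathbf v)-Q_i(\mathbf w)|\le\kappa_NQ_i(\mathbf w)\le\kappa_N(D_i(\mathbf w)+\Gamma).$$

Under the premise of (6), it follows that

$$D_k(\mathbf v)-D_i(\mathbf v)\ge(1-\kappa_N)\theta-4\kappa_N\Gamma-o(\theta)>0.\qquad\square$$

### B.3 The Boundary of the Neighborhood

Let $A=\{1,2\}$ or $A=\{1,2,3,4\}$. From now on, $Q_i,J_i,D_i$ are evaluated at $\mathbf w=\mathbf v^A$. Let $\mathcal F$ be generated by the rows outside $A$. Let $t_k$ be the $k$-th smallest $D_i$ among those rows, with $t_0=-\Gamma$.

Given $\mathcal F$, the $D_i$ with $i\in A$ are i.i.d. copies of $D=Q+J$, where $Q$ and $J$ are independent. Let $F$ be the conditional distribution function of $D$, and let $\tau^2=\operatorname{var}(J\mid\mathcal F)$. Lemma B.2 gives $\mathbb E\tau^2\le C\sigma^2$. By Assumption A, Lemma B.2 and (F1), w.h.p. the conditional laws have these properties:

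- $Q$ has density at most $Cx^{s/2-1}$;
- $\mathbb P(Q\le x)\asymp x^{s/2}$ for $0<x\le1$;
- $\mathbb P(|J|>C\sigma\ell^3)\le N^{-10}$.

We call $\sigma\ell^4\le a$ *Case I*, and the complement *Case II*.

**Lemma B.4.** *On an event in $\mathcal F$ of probability $1-O(N^{-10})$, the properties above hold and $-\Gamma\le t_{K-1}\le t_K\le\Gamma/2$. On the same event:*

*(a) In Case I, $t_{K-1}\asymp t_K\asymp a$.*

*(b) In Case II, $\tau\ge c\sigma$, and $\mathbb P(J\le t\mid\mathcal F)\asymp\Phi(t/\tau)$ for $|t|\le5\Gamma$.*

*(c) For all $t\in[t_{K-1},t_K]$,*

$$F(t+\theta)-F(t-\theta)\le\pi:=\omega F(t_K-\theta)+N^{-10}.$$

*Proof.* By Chernoff's bound, w.h.p. at least $K$ rows outside $A$ have $\|\mathbf u_i-\mathbf u^0\|^2\le a\ell^2$. Lemma B.3 gives $\max_i|J_i|=o(\Gamma)$, and the first claim follows.

(a) Here $a\ge a_*$, so $K\ge N^{2/(s+2)}$. By Chernoff's bound, the $(K-1)$-th and $K$-th smallest values of $\|\mathbf u_i-\mathbf u^0\|^2$ are of order $a$. Moreover $\max_i|J_i|=o(a)$.

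(b) Here $\sigma\ge a_*\ell^{-4}$, so $p\ge N^{2s/(s+2)}\ell^{-8}$. It follows that $|\mathcal B|=o(p)$: use $|\mathcal B|\le N$ if $s\ge5$, and $|\mathcal B|=\tilde O(\sqrt p)$ if $s\le4$.

The vector $\mathbf g$ associated with $\mathbf w$ lies in the span of $\operatorname{sign}(\mathbf y)$ and $\{\mathbf e_k:k\in\mathcal B\cup A\}$. This subspace is independent of $\mathbf Z$. Also $\|\mathbf g\|\ge\sqrt N|w_1|\ge c\sqrt N$. Applying (F2) with $t$ a small multiple of $q$,

$$\sum_{j>s}w_j^2=\|\mathbf Z'\mathbf g\|^2/N^2\ge cp/N.$$

By Assumption A and Cauchy-Schwarz, $\tau^2\ge c\sum_{j>s}w_j^4\ge c\sigma^2$. The summands of $J/\tau$ are thus $\tilde O(p^{-1/2})$, and $\Gamma/\tau\le C\ell^8$. So (F3) applies.

(c) In Case I, the left side is at most $C\theta a^{s/2-1}+N^{-10}$, while $F(t-\theta)\ge ca^{s/2}$. In Case II, conditioning on $J$ gives

$$F(t+\theta)-F(t-\theta)\le C\theta\,\Gamma^{s/2-1}\Phi\Big(\frac{t+\theta}\tau\Big)+N^{-10},$$

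whereas

$$F(t-\theta)\ge c(\sigma\ell^{-8})^{s/2}\,\Phi\Big(\frac{t-\theta-\sigma\ell^{-8}}\tau\Big).$$

The two arguments of $\Phi$ are $O(\ell^8)$ and differ by $O(\ell^{-8})$, so the two values are comparable. In either case the left side of (c) is at most $\tilde O(\theta/h)F(t-\theta)+N^{-10}$, and $\tilde O(\theta/h)\le\omega$. $\square$

Below, moments of $\mathcal F$-measurable quantities are restricted to the event of Lemma B.4. We write $\|\cdot\|_{L^k}$ for the $L^k$ norm.

**Lemma B.5.** *We have $\|F(t_K+\theta)\|_{L^{|A|}}\le CK/N$. If $A=\{1,2\}$, then*

$$\|\pi\|_{L^2}\le C\omega K/N,\qquad\|F(t_K)-F(t_{K-1})\|_{L^2}\le C(1+\omega K)/N.$$

*Proof.* By exchangeability, the ranks under $\hat{\mathbf v}$ form a uniform random permutation. If $D_i<t_K-\theta$ for all $i\in A$, then (6) shows that all these rows have rank less than $K+|A|$. Hence

$$\mathbb E\,F(t_K-\theta)^{|A|}\le(4K/N)^{|A|}+O(N^{-10}).$$

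Together with Lemma B.4(c), this gives the first two bounds.

If $D_1,D_2\in(t_{K-1}+\theta,\,t_K-\theta)$, then (6) forces rows 1 and 2 to have ranks $K$ and $K+1$ in some order. This has probability $O(N^{-2})$. The conditional mass of that interval therefore has $L^2$ norm $O(1/N)$. The rest of $[t_{K-1},t_K]$ has mass at most $2\pi$. $\square$

### B.4 Bounding the Distance to the Nearest Neighbors

**Lemma B.6.** *With $\rho_i=\|\mathbf u_i-\mathbf u^0\|$,*

$$\mathbb E\frac1K\sum_{i\in I}\rho_i^2\le Ch,\qquad\mathbb E\frac1K\sum_{i\in I}\rho_i\ge c\sqrt h .$$

*Proof.* Take $A=\{1,2,3,4\}$ and $t=t_K+\theta$. W.h.p., $Q_1\asymp\rho_1^2$, and by (6), $1\in I$ implies $D_1\le t$. We will show that, for every $\varepsilon>0$,

$$\mathbb E[Q;D\le t]\le Ch\,K/N,\qquad\mathbb P(Q\le\varepsilon h,\ D\le t)\le C\varepsilon^{s/2}K/N,\tag{8}$$

up to errors $O(N^{-10})$. By exchangeability, the first bound gives the first claim. Since $\mathbb P(1\in I)=K/N$, the second bound with small $\varepsilon$ gives $\mathbb P(1\in I,\ \rho_1^2\ge ch)\ge K/(2N)$. This gives the second claim.

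In Case I, $t\asymp h\asymp a$, and (8) follows from the properties listed before Lemma B.4. In Case II, define

$$L(t)=t_++\frac{\tau^2}{\tau+t_-},\qquad G(t)=\Big(\frac{L(t)}a\Big)^{s/2}\Phi(t/\tau),$$

where $t_\pm$ are the positive and negative parts of $t$. The bounds on $(\log\Phi)'$, applied separately to $t\ge0$ and $t<0$, give

$$\Phi\Big(\frac{t-L(t)}\tau\Big)\ge c\,\Phi(t/\tau),\qquad\Phi\Big(\frac{t-x}\tau\Big)\le Ce^{-cx/L(t)}\Phi(t/\tau)\quad(x\ge0).$$

Note that $\tau\le C\sigma\ell^2$, so $L(t)\le2\Gamma\le1$. The first inequality yields

$$F(t)\ge\mathbb P(Q\le L(t)\mid\mathcal F)\,\mathbb P(J\le t-L(t)\mid\mathcal F)\ge c\,G(t)K/N.$$

So $\|G(t)\|_{L^4}\le C$ by Lemma B.5. The second inequality yields

$$\mathbb E[Q;D\le t\mid\mathcal F]\le C\int_0^{3\Gamma}x^{s/2}\Phi\Big(\frac{t-x}\tau\Big)dx+CN^{-10}\le CL(t)G(t)\frac KN+CN^{-10}.\tag{9}$$

Let $H=a+\tau/\sqrt{\log(e+\tau/a)}$. This is increasing in $\tau$, while $H/\tau$ is decreasing. Hence $ch\le H\le(1+\tau/\sigma)h$, and $\|H\|_{L^2}\le Ch$.

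The function $G$ increases continuously from $0$ to $\infty$, so $G(t^*)=1$ for some $t^*$. We claim that $L(t^*)\asymp H$.

- If $t^*\ge0$, then $\tau\le L(t^*)\asymp a$, and the claim holds.
- If $t^*=-\tau x<0$, then $\tau/a=(1+x)\Phi(-x)^{-2/s}$. So $\log(e+\tau/a)\asymp(1+x)^2$. Since $L(t^*)=\tau/(1+x)\ge a$, the claim holds again.

Both $L$ and $\Phi$ are increasing. Considering $t\le t^*$ and $t>t^*$ in turn, we get

$$L(t)\le CH(1+G(t)),\qquad H^{s/2}\Phi(t/\tau)\le C(1+G(t))K/N .$$

Inserting the first inequality in (9) and applying Cauchy-Schwarz proves the first part of (8). The second inequality proves the second part, because

$$\mathbb P(Q\le\varepsilon h,\ D\le t\mid\mathcal F)\le C(\varepsilon h)^{s/2}\Phi(t/\tau).\qquad\square$$

### B.5 Bounding the Noise of the Selected Neighbors

**Lemma B.7.** *Let $V=K^{-1}\sum_{i\in I}\epsilon_i$ and $\varrho=\omega^2+\omega/K$. Then*

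$$|\mathbb EV|\le C\sqrt\varrho,\qquad\big|\|V\|_{L^2}-\eta/\sqrt K\big|\le C\sqrt\varrho .$$

*Proof.* Take $A=\{1,2\}$. Let $\mathcal G$ be the event on which the conclusions of Lemmas B.3 and B.4 hold. These conclusions do not involve the actual responses $y_1,y_2$.

Let $T_1$ be the median of $t_{K-1},D_2,t_K$. On $\mathcal G$, it is the $K$-th smallest of $\{D_i:i\ne1\}$. Put

$$W_1=\{|D_1-T_1|\le\theta\}\cup\mathcal G^c,$$

and define $W_2$ symmetrically. The pair $(W_1,W_2)$ is independent of $(\epsilon_1,\epsilon_2)$. By (6), outside $W_i$ the membership of row $i$ in $I$ is the same for all values of $y_1,y_2$.

On $\mathcal G\cap W_1$, one of two things happens. Either $D_1$ is within $\theta$ of $t_{K-1}$ or $t_K$, or else $D_2\in[t_{K-1},t_K]$ and $|D_1-D_2|\le\theta$. Conditional independence and Lemmas B.4(c) and B.5 give $\mathbb P(W_1)\le C\omega K/N$ and

$$\mathbb P(W_1\cap W_2)\le4\,\mathbb E\pi^2+2\,\mathbb E\big[\pi\,(F(t_K)-F(t_{K-1}))\big]+O(N^{-10})\le C\varrho K^2/N^2 .$$

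Let $\chi_i=\mathbf 1\{i\in I\}$. A superscript indicates that the listed responses are replaced by zero before solving (1). Put $V_0=K^{-1}\sum_i\epsilon_i\chi_i^{i}$. Then $\mathbb EV_0=0$, and by exchangeability,

$$\mathbb E(V-V_0)^2\le\frac{\eta^2}{K^2}\big(N\,\mathbb P(W_1)+N^2\,\mathbb P(W_1\cap W_2)\big)\le C\varrho .$$

The diagonal terms of $\mathbb EV_0^2$ sum to $N\eta^2\,\mathbb E\chi_1^1/K^2=\eta^2/K+O(\omega/K)$. For the other terms,

$$\mathbb E[\epsilon_1\epsilon_2\chi_1^1\chi_2^2]=\mathbb E\big[\epsilon_1\epsilon_2(\chi_1^1-\chi_1^{1,2})(\chi_2^2-\chi_2^{1,2})\big].$$

Indeed, each added product of indicators is free of $\epsilon_1$ or of $\epsilon_2$, so it contributes zero. The right side is at most $\eta^2\,\mathbb P(W_1\cap W_2)$ in absolute value. Hence $\mathbb EV_0^2=\eta^2/K+O(\varrho)$, and both claims follow. $\square$

### B.6 Proof of Theorem 2.2

Write $\hat y(\mathbf x^0)-f(\mathbf u^0)=S+V$, where

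$$S=\frac1K\sum_{i\in I}\big(f(\mathbf u_i)-f(\mathbf u^0)\big).$$

Lemma B.6 and the Lipschitz condition give $\|S\|_{L^2}\le C\sqrt h$. Since $\varrho=o(h+1/K)$, Lemma B.7 gives the upper bound.

Under the additional hypothesis, Lemma B.6 gives $\mathbb ES\ge c\sqrt h$. Therefore

$$\sqrt{\mathcal R_K}\ge\mathbb ES-|\mathbb EV|\ge c\sqrt h-C\sqrt\varrho,$$

$$\sqrt{\mathcal R_K}\ge\|V\|_{L^2}-\|S\|_{L^2}\ge\eta/\sqrt K-C\sqrt h-C\sqrt\varrho .$$

The bound on the noise density implies $\eta\ge c$. Adding a small constant multiple of the second inequality to the first proves the lower bound. $\square$

### B.7 Proof of Proposition 2.1

The proof of (4) did not use Assumption D. By (3) and (4),

$$\frac1N\|\mathbf X\hat{\boldsymbol\beta}\|^2\le\frac{C\|\mathbf X\|^4}{r^2N^2}\le\frac C{C_0^2}.$$

If $g_i\ne\operatorname{sign}(y_i)$, then for any $t>0$ we have $|y_i|\le t$ or $|\mathbf x_i'\hat{\boldsymbol\beta}|>t$. The fraction of such rows is therefore at most $3\Lambda t+C/(C_0t)^2$. This is at most $1/(4\Lambda)$ for $t=1/(24\Lambda^2)$ and large $C_0$.

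Thus, for $j\le s$, $\hat v_j$ is within $1/(2\Lambda)$ of $N^{-1}\sum_iu_{ij}\operatorname{sign}(y_i)$. Hoeffding's inequality and (2) give $r|\hat\beta_j|\ge|\hat v_j|\ge1/\Lambda$. All exceptional events here have probability at most $Ce^{-cN}$. $\square$

### B.8 Proof of Corollary 2.3

For the stated $K$ we have $a_*\le a\le2a_*$ and $1/K\le a_*$. The upper bounds follow from Theorem 2.2 and Proposition 2.1.

For the lower bound, take $\mathbf x$ uniform on the cube, $\mathbf x^0=\mathbf 0$, standard normal noise, and

$$f_0(\mathbf u)=\sum_{j\le s}(2|u_j|+u_j).$$

Then $f_0(\mathbf u)\ge\|\mathbf u\|$. Pairing $u_j$ with $-u_j$ shows that $\mathbb E[u_j\operatorname{sign}(y)]>0$. So Assumptions A, B and (2) hold for large $\Lambda$.

Suppose $\sigma\ge a_*$. The lower bound of Theorem 2.2 then applies to every $K\le N/2$, and there are three ranges.

- If $K\ge1/a_*$, then $a\ge a_*$ and $h\ge\psi$.
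- If $K\le1/\sigma$, then $1/K\ge\psi/2$.
- Otherwise $1/K\ge a_*$ and $a/a_*=(Ka_*)^{2/s}\ge a_*/\sigma$. Hence $\sigma/a\le(\sigma/a_*)^2$, and $1/K+h\ge\psi/\sqrt2$.

Suppose $\sigma<a_*$, so that $\psi\le2a_*$. We use the classical two-point argument [13, 14]. The function $f_1=f_0+(\sqrt{a_*}-\|\mathbf u\|)_+$ also belongs to the class for large $\Lambda$ and $N$. The Kullback-Leibler divergence between the two sample distributions is at most $CNa_*^{1+s/2}=C$. By [14, Thm. 2.2], every test between them errs with probability at least $e^{-C}/4$ under one of the two. Since $f_1(\mathbf 0)-f_0(\mathbf 0)=\sqrt{a_*}$, every estimator has risk at least $ca_*$ under one of them. $\square$

### B.9 Proof of Theorem 3.1

Let $e_m=\hat y_m-f_m$, so that $\mathbb Ee_m^2\le C\bar\psi$. The entropy of $(\alpha_m)$ is at most $\log M$, which gives $\sum_m\alpha_m\hat y_m\le\min_m\hat y_m+(\log M)/\xi$. Hence

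$$\sum_m\alpha_m\delta_m\le2\max_m|e_m|+\frac{\log M}\xi,$$

and the first bound follows by taking expectations.

Let $k$ be an optimal action, and let $\delta_m>0$. By Markov's inequality, $|e_m-e_k|>\delta_m/2$ has probability at most $C\bar\psi/\delta_m^2$. Outside this event, $\alpha_m\le e^{-\xi\delta_m/2}$. Multiplying by $\delta_m$ and summing over $m$ gives the second bound. $\square$
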